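# Exact Strong Minimax Bounds for the Tail of the Probability of Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong minimax lower bound holds for one distribution-target pair at infinitely many sample sizes. Antos and Lugosi proved such a bound for the probability that the error of a learning rule exceeds a level of order $1/n$. We determine the exact bound at all levels $\epsilon_n\to0$. For unions of $k$ initial segments it is $\mathbf P\{\mathrm{Bin}(n,2\epsilon_n)<k\}$ under the uniform distribution, and $\mathbf P\{\mathrm{Bin}(n,\epsilon_n)<k\}$ when the distribution is arbitrary. The second expression is also exact for halfspaces, balls and axis-parallel ellipsoids. When the distribution is arbitrary, a single pair forces the first expression, up to a negligible term, at *every* sample size. Finally, if $n\epsilon_n\to\infty$, the best failure probability for a general class is $e^{-(\kappa+o(1))n\epsilon_n}$, where $\kappa$ can only be $0$, $1$ or $\infty$.

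**Keywords:** strong minimax bounds, tail probabilities, universal learning, Ramsey's theorem

## 1. Introduction

Consider independent observations $X,X_1,X_2,\dots$ with a common distribution $\mu$ on a set $\mathcal X$, and an unknown target $C$ from a class $\mathcal C$ of subsets of $\mathcal X$. Put $Y=I_{\{X\in C\}}$, $Y_i=I_{\{X_i\in C\}}$ and $D_n=((X_i,Y_i))_{i\le n}$. A *rule* is a measurable function $g_n(x,D_n)$ with values in $\{0,1\}$. Its probability of error is

$$L(g_n)=\mathbf E\{|g_n(X,D_n)-Y|\mid D_n\}.$$

A *randomized rule* takes values in $[0,1]$, read as the probability of answering 1, and its error is given by the same formula.

Classical lower bounds for $\mathbf P\{L(g_n)>\epsilon\}$, such as that of Devroye & Lugosi (1995), use a different pair $(\mu,C)$ for each $n$. Antos & Lugosi (1998) obtained *strong* bounds, in which the pair is fixed. Their basic example, with the segments rescaled, is $\mathcal X_k=[0,1/k]\times\{1,\dots,k\}$ with the class $\mathcal C_k$ of the sets

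$$C_z=\bigcup_{s=1}^k[0,z_s]\times\{s\},\qquad z\in[0,1/k]^k .$$

The uniform distribution $\lambda$ on $\mathcal X_k$ is then length. Write

$$Q_k(\gamma)=\sum_{i<k}\frac{\gamma^i}{i!}e^{-\gamma},\qquad B_k(n,\epsilon)=\sum_{i<k}\binom ni\epsilon^i(1-\epsilon)^{n-i},$$

so that $B_k(n,\gamma/n)\to Q_k(\gamma)$. Their main result (Theorem 3) says that for $\mu=\lambda$, every $\gamma\ge0$ and every sequence $\{g_n\}$, some target satisfies

$$\limsup_{n\to\infty}\mathbf P\{L(g_n)\ge\gamma/n\}\ge\tfrac12Q_k(c\gamma),\qquad c=\log256\approx5.545. \tag{1}$$

They remark that $c$ can be lowered to a value slightly above 2. They also explain that a stability condition in their method keeps them from treating levels $\epsilon_n$ with $n\epsilon_n\to\infty$.

Later work on fixed distributions has concentrated on the expected error. Bousquet et al. (2021) showed that its optimal rate is exponential, $1/n$, or arbitrarily slow. Bousquet et al. (2023) showed that the VCL dimension determines the coefficient of $1/n$ within a factor of 800. Hanneke & Moran (2026) treat the agnostic case. For the tail, the distribution-free upper bounds of Hanneke (2016) and Aden-Ali et al. (2023) are optimal up to constant factors in the sample size. These results do not identify the strong minimax tail, or its exponent.

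We prove the following for every sequence $\epsilon_n\to0$.

- For $\mu=\lambda$ the exact bound is $B_k(n,2\epsilon_n)$. Thus (1) holds with $c=2$ and without the factor $1/2$, and it is then attained (Theorem 1).
- For arbitrary $\mu$ the exact bound is $B_k(n,\epsilon_n)$, which corresponds to $c=1$. One pair forces $c=1$ at the levels $\gamma/n$ for a set of $n$ of logarithmic density one, and forces $c=2$ for all $n$ (Theorem 2 and Corollary 1).
- If $n\epsilon_n\to\infty$, the optimal exponent is exactly $n\epsilon_n$ for every class whose optimal expected rate is $1/n$, including such classes of infinite VC dimension (Theorem 3).

A simple example shows that a bound valid for all $n$ must be restricted to levels tending to zero.

**Proposition 1.** *There are rules for $\mathcal C_k$ such that, for every pair and every fixed $\epsilon>0$, $\mathbf P\{L(g_n)>\epsilon\}=0$ for infinitely many $n$.*

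**Proof:** Ignore the data, and output each $C_z$ with rational $z$ infinitely often. Every target is a decreasing limit of such sets. □

Section 2 contains two lemmas on spacings. Sections 3, 4 and 5 treat the uniform distribution, arbitrary distributions and general classes. The main result is in Section 4. Some proofs are postponed to the appendices.

## 2. Uniform spacings

We often use the elementary inequalities

$$B_k(n,\epsilon)\ge(1-\epsilon)^n,\qquad |B_k(n,\epsilon)-B_k(n,\epsilon')|\le n|\epsilon-\epsilon'|. \tag{2}$$

Let $U_1,\dots,U_n$ be independent and uniform on a disjoint union of intervals of total length one. Let $S_1,\dots,S_{n+1}$ denote the spacings of $n$ uniform points in $[0,1]$. The first lemma is standard.

**Lemma 1.** *For $s\le r$ and $0\le t\le\ell_s$, let $A_s(t)$ be an interval of length $t$, increasing in $t$. Suppose that $\ell_s>0$ and that the $A_s(\ell_s)$ do not overlap. Let $T_s$ be the supremum of those $t$ for which $A_s(t)$ contains no $U_i$. If $n\ge r$, then $(T_s)_{s\le r}$ is distributed as $(\min(S_s,\ell_s))_{s\le r}$. For every $n$,*

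$$\mathbf P\Big\{\sum_sT_s>\epsilon\Big\}\le B_r(n,\epsilon),$$

*with equality if $\epsilon<\min_s\ell_s$.*

**Proof:** Let $n\ge r$. Both vectors have joint survival function $(1-\sum t_s)^n$ for $0\le t_s<\ell_s$. The sum $S_1+\dots+S_r$ is the $r$th order statistic, whose tail is $B_r(n,\epsilon)$. Truncating its terms at levels above $\epsilon$ does not change the event that it exceeds $\epsilon$. If $n<r$, then $B_r=1$ and some $T_s$ equals $\ell_s$. □

Now let the $U_i$ be uniform on $\mathcal X_k$. On each segment $s$ take an interval $J_s$ of length $\ell$ and an independent uniform point $Z_s\in J_s$. Let $G_s^-$ and $G_s^+$ be the distances from $Z_s$ to its left and right neighbors among the $U_i$ and the endpoints of $J_s$. Let $\mathcal G$ be the $\sigma$-field that records

- the positions of the $U_i$ outside $\bigcup_sJ_s$;
- for each $s$, which $U_i$ lie in $J_s$, and the relative order of these points and $Z_s$.

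**Lemma 2.** *For $\mathcal G$-measurable signs $\sigma_1,\dots,\sigma_k$ and $0\le t<\ell$,*

$$\mathbf P\Big\{\sum_sG_s^{\sigma_s}>t\Big\}=\mathbf P\Big\{\sum_s|G_s^+-G_s^-|>t\Big\}\ge(1-t/\ell)^kB_k(n,t).$$

**Proof:** Given $\mathcal G$, the segments are independent, and $G_s^\pm$ are two specified spacings of a uniform sample in $J_s$ that includes $Z_s$. Spacings are exchangeable. Given the sum of two of them, each of the two is uniform between zero and that sum, and so is their absolute difference.

Hence both sums are distributed as the sum of the leftmost spacings, $\sum_s\min(T_s,W_s)$. Here $W_s$ is the distance of $Z_s$ from the left end of $J_s$, and $T_s$ is as in Lemma 1 for the initial subintervals of $J_s$. This sum exceeds $t$ if $\sum T_s>t$ and every $W_s>t$. These two events are independent. □

## 3. Bounds for the uniform distribution

The *gap* of a segment is the interval between its rightmost positive and its leftmost negative example. The end of the segment is used when an example is missing. The *midpoint rule* estimates $z_s$ by the midpoint of the gap.

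**Theorem 1.** *Let $\mu=\lambda$ and $0\le\epsilon_n\to0$. For every sequence of possibly randomized rules and every infinite set $\mathcal N$ of sample sizes, there is a dense $G_\delta$ set of $z$ such that, with target $C_z$,*

$$\limsup_{n\in\mathcal N}\frac{\mathbf P\{L(g_n)>\epsilon_n\}}{B_k(n,2\epsilon_n)}\ge1 .$$

*For the midpoint rule the ratio tends to 1 for every $z$.*

*Remark.* This implies Theorems 3 and 4 of Antos & Lugosi (1998). The reduction to midpoints in Step 1 follows their argument. Baire's theorem replaces their passage from an averaged bound to a fixed target, and so no stability condition is needed.

**Proof:** Write $R_n(z)=\mathbf P\{L(g_n)>\epsilon_n\}$ for the target $C_z$.

*Step 1.* Let $Z$ be uniform on any cube $\prod J_s$ of side $\ell$. Given the data, $Z$ is uniform on the box $\prod(u_s,v_s)$, where $u_s=Z_s-G_s^-$ and $v_s=Z_s+G_s^+$. Put $w_s=u_s+\int_{u_s}^{v_s}g_n$, the integral being taken on segment $s$. The error on that segment is at least $|w_s-Z_s|$.

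By the inequality of Anderson (1955), the intersection of a box with a translate of a symmetric convex set has the largest volume when their centers coincide. Apply this to the $\ell_1$-ball of radius $\epsilon_n$. When $2\epsilon_n<\ell$, Lemma 2 gives

$$\mathbf ER_n(Z)\ge\mathbf P\Big\{\tfrac12\sum_s|G_s^+-G_s^-|>\epsilon_n\Big\}\ge(1-2\epsilon_n/\ell)^kB_k(n,2\epsilon_n). \tag{3}$$

*Step 2.* Fix $z$ and $n$. Almost surely, all $z'$ close enough to $z$ produce the same data as $z$, and the two errors then differ by at most $\|z-z'\|_1$. By Fatou's lemma, $R_n$ is lower semicontinuous. The sets

$$O_m=\bigcup_{n\in\mathcal N,\ n\ge m}\{z:R_n(z)>(1-1/m)B_k(n,2\epsilon_n)\}$$

are therefore open. By (3), each of them meets every cube. Baire's theorem shows that their intersection is a dense $G_\delta$, which proves the lower bound.

*Step 3.* Fix $z$. Let $\ell$ be the smallest positive length among the intervals $[0,z_s]$ and $[z_s,1/k]$, and let $n\ge2k$. By Lemma 1, the distances from the $z_s$ to the ends of their gaps, on the sides of positive length, can be coupled to equal distinct spacings with probability at least $1-2k(1-\ell)^n$.

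Twice the error of the midpoint rule on a segment is then either one spacing or the absolute difference of two. As in Lemma 2, the sum of these $k$ quantities is distributed as $S_1+\dots+S_k$. Thus

$$|R_n(z)-B_k(n,2\epsilon_n)|\le2k(1-\ell)^n.$$

This is negligible, since $B_k(n,2\epsilon_n)=e^{-o(n)}$ by (2). □

## 4. Bounds for arbitrary distributions

We now allow $\mu$, like the target, to depend on the sequence of rules, but not on $n$. A set $\mathcal N$ has *logarithmic density one* if $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\log N)$.

**Theorem 2.** *Let $0<\epsilon_n<1/(4k)$ with $\epsilon_n\to0$, and let $\delta_n>0$ be arbitrary. There is a set $\mathcal N$ of logarithmic density one such that, for every sequence of rules, a single pair $(\mu,C)$ with $C\in\mathcal C_k$ has the following three properties.*

(a) *For every $n\ge1$ and every $\epsilon\in[0,\epsilon_n]$,*
$$\mathbf P\{L(g_n)>\epsilon\}\ge B_k(n,2\epsilon)-\delta_n .$$

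(b) $\displaystyle\limsup_{n\to\infty}\ \mathbf P\{L(g_n)>\epsilon_n\}/B_k(n,\epsilon_n)\ge1$.

(c) *For every $\gamma\ge0$,* $\displaystyle\liminf_{n\in\mathcal N}\ \mathbf P\{L(g_n)>\gamma/n\}\ge Q_k(\gamma)$.

*For randomized rules there is a pair with property* (a).

*Remark.* Parts (b) and (c) cannot be improved. Represent $\mu$ on the positive and on the negative part of each segment as a monotone image of length on an interval. Lemma 1 then shows that the rule which answers 0 on the gaps, and the implied label elsewhere, satisfies

$$\mathbf P\{L(g_n)>\epsilon\}\le B_k(n,\epsilon)\qquad\text{for all }\mu,\,C,\,n,\,\epsilon. \tag{4}$$

In the same way, answering $1/2$ on the gaps gives the bound $B_{2k}(n,2\epsilon)$. So for randomized rules the constant 2 in (a) is optimal, and (b) fails. We do not know whether the constant in (a) can be lowered for nonrandomized rules.

The idea of the proof is to support $\mu$ on points where each rule responds only to the order of the data. A rule must then be constant on the relevant part of each gap. This use of Ramsey's theorem goes back to Moran, Snir & Manber (1985), and Alon et al. (2019) applied it to learning thresholds at one sample size. Here a single support has to serve all sample sizes.

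We use points $x(j,s,i)$, where $j\ge1$ is the *level*, $s$ is the segment, and $1\le i\le2M_j$. The label of such a point is 1 exactly when $i\le M_j$.

Consider a sample of these labelled points, and fix $j$ and $s$. Let $i^-$ be the largest $i\le M_j$ for which $x(j,s,i)$ is in the sample, or 0 if there is none. Let $i^+$ be the smallest such $i>M_j$, or $2M_j+1$ if there is none. The *central run* $(j,s)$ consists of the points $x(j,s,i)$ with $i^-<i<i^+$.

Suppose that a sample has levels at most $j$ and no repeated point of level $j$. Its *$j$-pattern* records each entry of level below $j$ exactly. For an entry of level $j$ it records only the segment, the label, and the rank of its index among the entries of that level and segment.

**Lemma 3.** *Let $\{g_n\}$ be possibly randomized rules, let $M_j,N_j$ be positive integers, and let $\eta_j\in(0,1)$. The points can be chosen in $\mathcal X_k$, with all labels given by one $C\in\mathcal C_k$, so that the following hold for all $j$, $s$ and all samples of size $n\le N_j$.*

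(i) *If the sample has levels at most $j+1$, and levels at most $j$ on segment $s$, then $g_n$ varies by at most $\eta_j$ on the central run $(j,s)$.*

(ii) *If two samples have the same $j$-pattern, then the values of $g_n$ on their respective central runs $(j,s)$ differ by at most $\eta_j$.*

The lemma is proved in Appendix 1.

**Proof of Theorem 2:**

*Step 1. The distribution.* Put $b_0=1/(2k)$, $N_0=0$ and $\eta_0=1$. For $j\ge1$ choose, in this order,

- $\theta_j=\min(\eta_{j-1},b_{j-1}/4)$;
- an integer $n_j>N_{j-1}$ with $\epsilon_{n_j}\le\theta_j/j$;
- $b_j=\min(\theta_j/(4kj),\,4^{-n_j})$;
- an integer $N_j\ge1/b_j$ such that $\epsilon_n<b_j/2$ for all $n>N_j$;
- $\eta_j=\min(b_j,\delta_1,\dots,\delta_{N_j})/(20kN_j^2)$ and $M_j=\lceil1/\eta_j\rceil$.

These numbers do not depend on the rules. They satisfy $n_j\le N_j$ and $\eta_{j+1}\le b_{j+1}\le\theta_{j+1}\le\eta_j$. Take the points and the target from Lemma 3.

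On segment $s$ of an auxiliary copy of $\mathcal X_k$, consider the intervals

$$I_{j,s}=[c_{j,s}-b_j,\ c_{j,s}+b_j],\qquad c_{0,s}=b_0,\quad|c_{j,s}-c_{j-1,s}|\le\theta_j .$$

The centers will be chosen in Step 4. The other steps hold for any choice. The intervals are nested, and $c_{j,s}$ is at distance at least $3b_{j-1}/4$ from the ends of $I_{j-1,s}$.

Cut each of the two components of $I_{j-1,s}\setminus I_{j,s}$ into $M_j$ equal *cells* of level $j$. Their lengths are at most $\eta_j$. Let $\Phi$ map the $i$th of these $2M_j$ cells, counted from the left, to $x(j,s,i)$. Then $\Phi$ is defined almost everywhere. Let $\mu$ be the image of $\lambda$ under $\Phi$, and write $X_i=\Phi(U_i)$.

*Step 2. Proof of* (a). Let $N_{j-1}<n\le N_j$ and $\eta=\eta_j$. Then $\epsilon\le\epsilon_n<b_{j-1}/2$. Let $E$ be the event that no $U_i$ lies in $\bigcup_sI_{j+1,s}$, so that $\mathbf P\{E^c\}\le2kn\eta$.

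Let $\rho_s$ be the distance from $c_{j,s}$ to the nearest $U_i$ on segment $s$, truncated at $3b_{j-1}/4$. Lemma 1, applied to intervals centered at the $c_{j,s}$, gives

$$\mathbf P\Big\{\sum_s\rho_s>t\Big\}=B_k(n,2t),\qquad 0\le t<3b_{j-1}/4. \tag{5}$$

We claim that on $E$ the error on segment $s$ is at least $\rho_s-6\eta$. Note first that if $g_n$ varies by at most $\eta$ on a set in which each label has mass at least $m$, then its error on that set is at least $m-\eta$. Let $V$ be the open interval of radius $\rho_s$ about $c_{j,s}$. It contains no $U_i$. We may assume $\rho_s>2\eta$.

The interval $I_{j+1,s}$ lies within $2\eta$ of $c_{j,s}$. So the cells of level $j+1$ inside $V$ are mapped into the central run $(j+1,s)$, and they carry mass at least $\min(\rho_s,b_j)-3\eta$ of each label. By Lemma 3(i) at level $j+1$, they contribute at least $\min(\rho_s,b_j)-4\eta$ to the error.

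If $\rho_s>b_j$, then segment $s$ has no example of level above $j$. The cells of level $j$ inside $V$ are mapped into the central run $(j,s)$, and they carry mass at least $\rho_s-b_j-\eta$ of each label. By Lemma 3(i) at level $j$, they contribute at least another $\rho_s-b_j-2\eta$. This proves the claim.

Since $\epsilon+6k\eta<3b_{j-1}/4$, (5) and (2) yield

$$\mathbf P\{L(g_n)>\epsilon\}\ge B_k(n,2\epsilon+12k\eta)-2kn\eta\ge B_k(n,2\epsilon)-14kn\eta .$$

Finally, $14kn\eta\le\delta_n$.

*Step 3. Reduction to a choice of sides.* From now on the rules take values in $\{0,1\}$. Fix $j$ and $n\le N_j$. Let $H_s^-$ and $H_s^+$ be the distances from $c_{j,s}$ to its neighbors among the $U_i$ and the ends of $I_{j-1,s}$.

Let $\Pi$ record the cell of each $U_i$ outside $\bigcup_sI_{j-1,s}$. For each other $U_i$, let it record the segment $s$, the side of $c_{j,s}$ on which $U_i$ lies, and its rank among the points in $I_{j-1,s}$.

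Let $E'$ be the event that no $U_i$ lies in $\bigcup_sI_{j,s}$ and no two share a cell of level $j$. Then

$$\mathbf P\{E'^c\}\le2knb_j+n^2\eta_j\le3knb_j.$$

On $E'$, $\Pi$ is the $j$-pattern of the data. By Lemma 3(ii), $g_n$ is constant on the central run $(j,s)$, with a value determined by the pattern. Put $\sigma_s(\Pi)=+$ if this value is 1, and $\sigma_s(\Pi)=-$ in all other cases. The function $\sigma_s$ does not depend on the centers.

On $E'$ the rule errs on the whole side $\sigma_s(\Pi)$ of the run. That side has mass at least $H_s^{\sigma_s(\Pi)}-b_j-\eta_j$. Hence, for every $\epsilon\ge0$,

$$\mathbf P\{L(g_n)>\epsilon\}\ge\mathbf P\Big\{\sum_sH_s^{\sigma_s(\Pi)}>\epsilon+2kb_j\Big\}-3knb_j. \tag{6}$$

The right side involves only the centers of levels at most $j$.

*Step 4. Proof of* (b). Suppose that the centers of levels below $j$ have been chosen. Take $n=n_j$ and $t=\epsilon_n+2kb_j\le3\theta_j/(2j)$. Let the $c_{j,s}$ be independent and uniform on $J_s=[c_{j-1,s}-\theta_j,\,c_{j-1,s}+\theta_j]$.

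In the notation of Lemma 2, $\Pi$ is $\mathcal G$-measurable and $H_s^\pm\ge G_s^\pm$. So the probability on the right of (6) has average at least $(1-1/j)^kB_k(n,t)$. Fix centers for which it is at least this large. Whatever centers are chosen later,

$$\mathbf P\{L(g_{n_j})>\epsilon_{n_j}\}\ge(1-1/j)^kB_k(n_j,\epsilon_{n_j})-5kn_j4^{-n_j}.$$

As $B_k(n,\epsilon_n)\ge(3/4)^n$, this proves (b).

*Step 5. Proof of* (c). Put

$$\mathcal N=\bigcup_{j\ge1}\{n:\ j/b_{j-1}\le n\le1/(jb_j)\}.$$

Every large $n\notin\mathcal N$ lies in one of the intervals $(1/(jb_j),(j+1)/b_j)$. The sum of $1/n$ over the $j$th of these is $O(\log(j+1))$. Since $1/b_j\ge4^{1/b_{j-1}}$, only $O(\log\log N)$ of them meet $[1,N]$. Thus $\mathcal N$ has logarithmic density one.

Let $n\to\infty$ in $\mathcal N$, with the corresponding $j$. Then $n\le N_j$, $nb_j\to0$ and $nb_{j-1}\to\infty$. The centers $c_{j,s}$ divide the intervals $I_{j-1,s}$ into $2k$ parts, each of length at least $3b_{j-1}/4$. Given $\Pi$, the $2k$ variables $H_s^\pm$ are independent. For a part of length $\ell$ containing $m$ points, the corresponding variable satisfies

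$$\mathbf P\{nH_s^\pm>t\mid\Pi\}=(1-t/(n\ell))^m,\qquad 0\le t<n\ell .$$

Here $n\ell\to\infty$ and $m/(n\ell)\to1$ in probability, so this expression tends to $e^{-t}$ in probability. The signs are functions of $\Pi$. Therefore $n\sum_sH_s^{\sigma_s(\Pi)}$ converges in distribution to a sum of $k$ independent standard exponential variables, whose tail is $Q_k$. Now (c) follows from (6). □

Antos & Lugosi (1998, Corollary 1 and the list following it) embed $\mathcal C_k$ into many geometric classes. That is, they give $k$ disjoint curves on which the class cuts out every union of initial segments. Composing a rule with such an embedding transfers Theorem 2 to each of these classes. For several of them the result is again exact.

**Corollary 1.** *Let $\mathcal C$ be $\mathcal C_k$, or the class of halfspaces ($k=d$), balls ($k=d+1$), or axis-parallel ellipsoids ($k=2d$) in $\mathbb R^d$. For every positive sequence $\epsilon_n\to0$,*

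$$\inf_{\{g_n\}}\ \sup_{(\mu,C)}\ \limsup_{n\to\infty}\frac{\mathbf P\{L(g_n)>\epsilon_n\}}{B_k(n,\epsilon_n)}=1 .$$

The lower bound is Theorem 2(b), and the upper bound for $\mathcal C_k$ is (4). The other upper bounds are proved in Appendix 1.

## 5. Bounds for general concept classes

In this section we adopt the setting of Bousquet et al. (2021). The domain is Polish, the class is parametrized by a Polish space with a Borel membership relation, and rules are universally measurable. A distribution $P$ of $(X,Y)$ is *realizable* if $\inf_{C\in\mathcal C}P\{Y\ne I_{\{X\in C\}}\}=0$.

An *infinite Littlestone tree* is a complete infinite binary tree with a point at each node and one outgoing edge for each label, such that every finite path from the root agrees with some concept. An *infinite VCL tree* is defined in the same way, except that a node of depth $t\ge0$ carries $t+1$ points and has one outgoing edge for each of their labellings.

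We use three results of Bousquet et al. (2021, Sections 4 and 5).

**Fact 1.** If there is no infinite Littlestone tree, some sequence of rules has $\mathbf EL(g_n)\le ae^{-bn}$ for every realizable $P$, with $a,b>0$ depending on $P$.

**Fact 2.** If there is an infinite VCL tree, then for every sequence of rules and every $r_n\to0$, some realizable $P$ has $\mathbf EL(g_n)\ge r_n$ infinitely often.

**Fact 3.** If there is no infinite VCL tree, there is a universally measurable procedure that turns a sample into an integer $\tau$ and a function $\pi:\mathcal X^\tau\to\{0,1\}^\tau$ with the following property. Call $\pi$ *valid* if $\pi(X_1,\dots,X_\tau)\ne(Y_1,\dots,Y_\tau)$ almost surely for fresh examples. For each realizable $P$ there is a $\tau^*$ such that, for all large sample sizes, with probability at least $1/2$, $\pi$ is valid and $\tau\le\tau^*$.

(This is their pattern avoidance function. Its length is almost surely eventually constant, and it is valid with probability tending to one.)

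**Theorem 3.** *Let $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, and define*

$$\kappa=\sup_{\{g_n\}}\ \inf_{P\ \mathrm{realizable}}\ \liminf_{n\to\infty}\frac{-\log\mathbf P\{L(g_n)>\epsilon_n\}}{n\epsilon_n}.$$

*Then $\kappa=\infty$ if $\mathcal C$ has no infinite Littlestone tree, $\kappa=0$ if it has an infinite VCL tree, and $\kappa=1$ otherwise. Moreover, for every class with an infinite Littlestone tree, Theorem 2 holds with $k=1$ and with a realizable $P$ in place of the pair.*

*Remark.* For general classes we determine only the exponent. We do not determine the factor in front of it, which Corollary 1 gives for the classes listed there.

**Proof:**

*Step 1. The extreme cases.* Under Fact 1, Markov's inequality bounds the tail by $ane^{-bn}$ for large $n$, so $\kappa=\infty$. Under Fact 2, take $r_n=\epsilon_n+1/(n\epsilon_n)$. The tail is then at least $1/(n\epsilon_n)$ infinitely often, so $\kappa=0$.

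*Step 2. Thresholds.* Call a class *rich* if it has an infinite Littlestone tree. If a rich class is a finite union of subclasses, then one of them is rich. To see this, consider for each subclass the infinite branches all of whose initial parts agree with a member of that subclass. These sets are closed and cover the space of branches. One of them therefore contains all branches through some node.

Let $\mathcal C'$ be rich, and let $S$ be the set of points in the first $D$ levels of its tree. Consider the sets $A\subseteq S$ for which $\{C\in\mathcal C':C\cap S=A\}$ is rich. By the preceding paragraph, they realize every path of length $D$.

A theorem of Shelah (see Alon et al., 2019) states that for every $q$ there is a $D$ such that any family realizing a Littlestone tree of depth $D$ cuts out every initial segment of some sequence $x_1,\dots,x_q$. Thus there are arbitrarily long sequences in which each initial segment is cut out by all members of a rich subclass of $\mathcal C'$.

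*Step 3. The lower bound.* We construct points satisfying Lemma 3(i) and (ii) for $k=1$. In this case both properties concern only samples of levels at most $j$.

Suppose that the levels below $j$ are chosen and that the concepts agreeing with them form a rich class. Take $x_1,\dots,x_q$ from Step 2, and put $m=N_j+1$. Color each set $a_1<\dots<a_m$ of indices by the list of values $\lfloor g_n/\eta_j\rfloor$. The list runs over all $n\le N_j$, all labels, and all ways of filling the $n+1$ point arguments with earlier points or with $x_{a_1},\dots,x_{a_m}$.

The number of colors does not depend on $q$. For large $q$, Ramsey's theorem gives a homogeneous set of $2M_j+m$ indices. Use the first $2M_j$ of them as level $j$. The two inputs compared in (i) or (ii) have order-isomorphic lists of indices, and the last $m$ indices can pad both lists to size $m$. So (i) and (ii) hold. The concepts agreeing with the new level again form a rich class.

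Steps 1–5 of the proof of Theorem 2 now apply unchanged. The resulting distribution is realizable, because some concept agrees with the first $j$ levels and the remaining mass is $2b_j\to0$. Since $B_1(n,\epsilon)=(1-\epsilon)^n$, part (b) gives $\kappa\le1$.

*Step 4. The upper bound.* Lemma 5 in Appendix 2 shows that $\kappa\ge1$ when there is no infinite VCL tree. □

## Appendix 1: Proofs for Section 4

**Proof of Lemma 3:** Assign a nondegenerate closed interval $\Gamma(u)$ to each finite word $u$ of positive integers. Take $\Gamma(\emptyset)=[0,1/k]$, and let $\Gamma(u1),\Gamma(u2),\dots$ be disjoint subintervals of $\Gamma(u)$, ordered from left to right. Let $p(u,s)$ be the midpoint of $\Gamma(u)$ on segment $s$.

We construct the levels together with infinite sets $\mathbb N=\Lambda_0\supseteq\Lambda_1\supseteq\cdots$. Before stage $j$ we have the finitely many points of lower level, and words $u_1,\dots,u_k$ of length $j-1$.

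Put $m=2N_j+1$. A *template* consists of an $n\le N_j$, $n$ labels, and $n+1$ expressions in variables $a_1<\dots<a_m$. Each expression is a point of lower level, or has the form $p(u_sa_\alpha,s)$ or $p(u_sa_\alpha a_\beta,s)$. Substituting integers for the variables turns a template into an input of $g_n$.

There are finitely many templates. Color each $m$-subset of $\Lambda_{j-1}$ by the values $\lfloor g_n/\eta_j\rfloor$ on all of them. Ramsey's theorem gives an infinite homogeneous set $\Lambda_j\subseteq\Lambda_{j-1}$. We may assume that its elements exceed all integers used so far.

Take $k$ successive blocks of $2M_j+1$ elements of $\Lambda_j$, and let $a_s^*$ be the middle element of block $s$. Define the points $x(j,s,i)$ to be the $p(u_sa,s)$, where $a$ runs in increasing order through the other elements of block $s$. The word $u_s$ is replaced by $u_sa_s^*$ at the next stage.

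After all stages, let $z_s$ belong to all the nested intervals $\Gamma(u_s)$. Then $C_z$ gives the required labels.

Return to the notation of stage $j$. In an input with levels at most $j+1$, a point of level $j$ involves one integer of $\Lambda_j$. A point of level $j+1$ on segment $s'$ involves two, namely $a_{s'}^*$ and an integer above all blocks of stage $j$. So at most $m$ integers occur. If two inputs differ by an order-preserving change of these integers, they arise from the same template, after padding with larger elements of $\Lambda_j$. The two values of $g_n$ then differ by less than $\eta_j$.

In (i), the sample does not involve $a_s^*$. Moving the test point within the central run therefore moves its integer past no integer of the sample. In (ii), the pattern determines the order of the integers of the sample, and the test integer lies between the positive and the negative ones of block $s$. In both cases the change preserves order. □

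The next lemma is a form of the bound of Campi & Garatti (2008). We include a proof, using the random padding of Calafiore (2010), because we make no regularity assumption on the constraints.

**Lemma 4.** *Let $\langle a_i,w\rangle\le\beta_i$ be i.i.d. constraints on $w\in\mathbb R^k$, all satisfied by a fixed point. Let $w_n$ be the point of least norm satisfying the first $n$. Let $V$ be the conditional probability that $w_n$ violates a fresh constraint. Then $\mathbf P\{V>\epsilon\}\le B_k(n,\epsilon)$.*

**Proof:** We may assume $n\ge k$. Add $\sigma\xi_i$ to $\beta_i$, with $\xi_i$ independent and uniform on $[0,1]$. As $\sigma\downarrow0$, the solutions converge to $w_n$ and strict violations persist. By Fatou's lemma it suffices to treat the perturbed constraints.

Almost surely, perturbed constraints that are active at a common point have linearly independent normals. So every finite problem has unique Lagrange multipliers. Its *support*, the set of constraints with positive multiplier, has at most $k$ elements. Give the constraints independent uniform marks. Define the *basis* of a problem with at least $k$ constraints by enlarging the support to size $k$ with the other constraints of highest mark.

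A $k$-set $I$ is the basis exactly when no constraint outside $I$ is violated by the solution of $I$ or has a higher mark than some member of $I$ outside the support of $I$. Let $W$ be the conditional probability, given the constraints in $I$, that a fresh constraint does one of these two things. Since there is exactly one basis,

$$\binom mk\mathbf E(1-W)^{m-k}=1\qquad\text{for all }m\ge k.$$

These moments show that $W$ has density $kt^{k-1}$ on $[0,1]$. When $I$ is the basis, $V\le W$. Hence

$$\mathbf P\{V>\epsilon\}\le\binom nk\int_\epsilon^1kt^{k-1}(1-t)^{n-k}\,dt=B_k(n,\epsilon).\qquad\square$$

**Proof of the upper bounds in Corollary 1:** Each of the three geometric classes consists of sets $\{f\ge0\}$ with $f$ in a vector space of dimension $k+1$. Fix a Euclidean norm on this space.

As long as only one label has appeared, predict that label. This settles the case in which one label has probability zero. Otherwise, the first time $\nu$ at which both labels have appeared has a geometrically decreasing tail.

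Let $x^+$ and $x^-$ be the first positive and the first negative example. The set $\{f:f(x^+)-f(x^-)=1\}$ is an affine space of dimension $k$. It contains a function $f^*$ defining the target. For small $\eta>0$, let $f_\eta$ be its element of least norm subject to $f(X_i)\ge0$ for the positive and $f(X_i)\le-\eta$ for the negative examples with $\nu<i\le n$. The map $\eta\mapsto f_\eta$ is semialgebraic, so the limit

$$g_n(x)=\lim_{\eta\downarrow0}I_{\{f_\eta(x)\ge0\}}$$

exists for every $x$.

For the analysis, replace each negative constraint by $f(X_i)\le\max(-\eta,f^*(X_i))$. For small $\eta$ this does not change $f_\eta$. Now $f^*$ satisfies all constraints, and every misclassified point gives a violated constraint. Apply Lemma 4 conditionally on the first $\nu$ examples, and let $\eta\downarrow0$ using Fatou's lemma. Since $B_k(n-\nu,\epsilon)(1-\epsilon)^\nu\le B_k(n,\epsilon)$, we obtain

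$$\mathbf P\{L(g_n)>\epsilon_n\}\le\mathbf P\{\nu>n\}+B_k(n,\epsilon_n)\,\mathbf E(1-\epsilon_n)^{-\nu}=(1+o(1))B_k(n,\epsilon_n).\qquad\square$$

## Appendix 2: The upper bound in Theorem 3

The construction combines the one-inclusion rule of Haussler et al. (1994), the three-way vote of Schapire (1990), the minimax argument of Moran & Yehudayoff (2016), and a compression count in the manner of Littlestone & Warmuth (1986). The stored examples are taken only from small error regions. This keeps factors of $\log n$ out of the count.

**Lemma 5.** *Suppose that $\mathcal C$ has no infinite VCL tree, $\epsilon_n\to0$, and $\gamma=n\epsilon_n\to\infty$. There are rules such that $\mathbf P\{L(g_n)>\epsilon_n\}\le e^{-(1-o(1))\gamma}$ for every realizable $P$.*

**Proof:**

*Step 1. The base predictor.* Let $\pi$ be as in Fact 3. Call a labelling of a finite set *allowed* if it differs from $\pi$ on every $\tau$-tuple of distinct points. The allowed labellings have VC dimension less than $\tau$. By Haussler et al. (1994), their one-inclusion graph has an orientation with out-degrees at most $\tau$.

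Fix such orientations, using a Borel ordering of $\mathcal X$. This gives a predictor $A_\pi$ that is symmetric in its training examples and has the following property: in any list of examples with allowed labels, at most $\tau$ entries are misclassified by $A_\pi$ trained on the other entries. (A point that occurs in the training list receives its observed label.) If $\pi$ is valid, any finite number of examples independent of $\pi$ have allowed labels almost surely.

*Step 2. The rule.* We need only consider large $n$. Put

$$K=\gamma^3,\quad N=\lceil2\gamma\rceil,\quad r=\lceil\log\gamma\rceil,\quad m=\lfloor n/\gamma^2\rfloor,\quad m_0=\lfloor\epsilon_n^{-1/2}\rfloor .$$

Let $T$ be the least odd integer above $8\log(8K)$, and let $q=rT=O(\log^2\gamma)$.

Reserve $N$ batches of $m_0$ examples, and compute a function $\pi$ from each. Reserve also three groups of $N$ *blocks*. A block consists of $T$ batches $Z_1,\dots,Z_T$ of $m$ examples each, where $m=0$ is permitted. In total $Nm_0+3NTm=o(n)$ examples are reserved. The others are the *main examples*.

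A *committee* is specified by one function $\pi$, one block, and lists $F_1,\dots,F_T$ of at most $r$ main examples each. It is the majority vote of the predictors $A_\pi$ trained on $Z_t\cup F_t$, $t\le T$. A *triple* consists of committees $h_1,h_2,h_3$ with the same $\pi$, where $h_i$ uses a block of group $i$, and

- $h_1$ uses no main examples;
- $h_2$ uses only main examples misclassified by $h_1$;
- $h_3$ uses only main examples misclassified by $h_1$ or $h_2$.

A triple is *admissible* if $h_1$ and $h_2$ each misclassify at most $K$ main examples, and the majority of $h_1,h_2,h_3$ misclassifies none. The rule outputs the majority of the first admissible triple, or 0 if there is none.

*Step 3. Good committees exist.* Fix $P$. Since $m_0\to\infty$, for large $n$ some batch gives a valid $\pi$ with $\tau\le\tau^*$, except with probability $2^{-N}$. Fix the first such $\pi$.

Condition on everything except group $i$, and let $S$ be a set of at most $2K$ main examples determined by the conditioning. We claim that, except with conditional probability $2^{-N}$, some committee $h$ from group $i$ uses only main examples in $S$, is correct on $S$, and has $nL(h)\le K/16$.

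Let $Z$ be a fresh batch. For any distribution $Q$ on $S$, draw a list $F$ of $r$ examples and a test example independently from $Q$. By exchangeability and Step 1, $A_\pi$ trained on $Z\cup F$ errs with probability at most $\tau/(r+1)\le1/4$. By the minimax theorem for finite games, there is a distribution of $F\in S^r$, independent of $Z$, under which each example of $S$ is misclassified with probability at most $1/4$. If $S$ is empty, take $F$ empty.

Draw $F_1,\dots,F_T$ independently from this distribution, and use a given block. By Hoeffding's inequality, the committee errs somewhere on $S$ with probability at most $2Ke^{-T/8}\le1/4$.

Next, the examples of $Z_t$ are exchangeable with a fresh example from $P$. So each member has expected error at most $\tau/(m+1)$, and the committee has expected error at most twice that. With probability at least $3/4$,

$$nL(h)\le8\tau n/(m+1)\le8\tau^*\gamma^2\le K/16 .$$

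Each block therefore admits a suitable committee with probability at least $1/2$. The blocks are independent, and the claim follows.

*Step 4. A union bound.* Call a classifier $h$ *light* if $nL(h)\le8K$. Let $\mathcal F$ consist of all $h_1$, of all $h_2$ in triples with light $h_1$, and of the majorities of all triples with light $h_1$ and $h_2$. Call $h$ *misleading* if one of the following holds:

1. $L(h)>\epsilon_n$, and $h$ misclassifies no main example;
2. $h$ is not light, and it misclassifies at most $K$ main examples;
3. $nL(h)\le K/16$, and $h$ misclassifies more than $K$ main examples.

A member of $\mathcal F$ is described by

- its type, its function $\pi$ and its blocks, with at most $3N^4$ choices;
- $p\le q$ distinct main indices used by $h_2$, and $p'\le q$ further indices used by $h_3$, with at most $n^{p+p'}$ choices;
- the placement of these indices in the lists, with at most $(2q+1)^{2q}$ choices.

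Fix a description. Reveal the reserved data, then the $p$ examples, and then the $p'$ examples. The description yields a member of $\mathcal F$ with probability at most $(8K/n)^p(16K/n)^{p'}$, since these examples must fall in the error regions of light classifiers.

The classifier is now fixed, and the remaining $(1-o(1))n$ main examples are independent of it. Case 1 has conditional probability at most $e^{-(1-o(1))\gamma}$. In case 2, a binomial variable with mean at least $4K$ is at most $K$. In case 3, a binomial variable with mean at most $K/16$ exceeds $K-2q\ge K/2$. By Chernoff's bounds, these events have probabilities at most $e^{-K}$ and $e^{-K/2}$.

Thus $\mathcal F$ has a misleading member with probability at most

$$3N^4(q+1)^2(2q+1)^{2q}(16K)^{2q}\,e^{-(1-o(1))\gamma}=e^{O(\log^3\gamma)-(1-o(1))\gamma}. \tag{7}$$

*Step 5. Conclusion.* Apply Step 3 three times: first with $S$ empty, then with the main examples misclassified by $h_1$, and then with those misclassified by $h_1$ or $h_2$. Stop if one of these sets is too large. The total probability that Step 3 fails, including the choice of $\pi$, is at most $4\cdot2^{-N}\le4e^{-\gamma}$.

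Suppose that it does not fail and that no member of $\mathcal F$ is misleading. By case 3, first $h_1$ and then $h_2$ misclassifies at most $K$ main examples, so the construction does not stop. At each main example at most one of the three committees errs. Hence an admissible triple exists.

Now take any admissible triple. By case 2, its $h_1$ is light. So its $h_2$ belongs to $\mathcal F$, and is light for the same reason. Its majority therefore belongs to $\mathcal F$, and by case 1 has error at most $\epsilon_n$. Together with (7), this proves the lemma. □
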